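# SPLIT GRADIENT METRICS IN THE INERTIAL FORWARD–BACKWARD ALGORITHM: A COUNTEREXAMPLE AND A SHARP CONDITION FOR REGULAR POISSON PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Poisson image restoration, inertial forward–backward methods are often scaled by the Richardson–Lucy metric, with entries clipped to an interval $[1/\gamma_k,\gamma_k]$. The available convergence results require $\sum_k(\gamma_k-1)<\infty$. We determine how far this requirement can be relaxed on regular problems, that is, problems with an injective imaging matrix, positive data and a Total Variation weight below an explicit bound. For nonincreasing thresholds, prescribed inertial parameters in $[0,1]$ tending to one, and an initial steplength at most one, the method converges on all regular problems if and only if $\gamma_k\to1$. The main result is the necessity of this condition. For every fixed $\gamma>1$, we construct an open set of six-pixel problems and starting points on which the iterates oscillate forever away from the solution, although every step is exact and passes the backtracking test. The construction also shows that the Richardson–Lucy algorithm with Nesterov extrapolation can fail to converge, even for a periodic convolution.

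**Key words.** Inertial forward–backward algorithms, variable metric, Richardson–Lucy algorithm, Poisson data, nonconvergence.

**AMS subject classifications.** 65K05, 90C25, 94A08.

## 1. Introduction.

The restoration of an image from photon counts $z$ is commonly formulated as

$$\min_{x\ge0}\ KL(Hx+b;z)+\rho\,TV(x),\tag{1.1}$$

where $KL$ is the generalized Kullback–Leibler divergence, $H$ the imaging matrix, $b>0$ a background and $TV$ the discrete Total Variation. For $\rho=0$, the classical solver is the Richardson–Lucy (RL) algorithm [13, 15]. Adding to it the extrapolation step of FISTA [2] gives

$$y^{(k)}=\big[x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})\big]_+,\qquad x^{(k+1)}=\frac{y^{(k)}}{H^Te}\,H^T\frac{z}{Hy^{(k)}+b},\tag{1.2}$$

where typically $\beta_k=(k-1)/(k+a)$ for $k\geq1$, with $a\ge2$. Extrapolated versions of RL have long been used in imaging [3, 17]. For multiplicative updates with a different, adaptive extrapolation rule, subsequential convergence is proved in [9].

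The RL step is a gradient step scaled by $\operatorname{diag}(y^{(k)}/H^Te)$, the *split gradient* scaling [10]. Bonettini, Rebegoldi and Ruggiero [5], building on [4], use this scaling in an inexact inertial forward–backward (FB) method for (1.1). They clip its entries to $[1/\gamma_k,\gamma_k]$, where

$$\gamma_k=\sqrt{1+\frac{t_1}{(k+1)^{t_2}}},\qquad t_1>0.\tag{1.3}$$

For $t_2>1$, the metrics satisfy the summability condition of Combettes and Vũ [6]. With $a>2$ and sufficiently small errors, this yields an $o(1/k^2)$ rate and convergence of the iterates [5, Theorems 3.2–3.3]. The later linear rates of Rebegoldi and Calatroni [14] for strongly convex problems rest on the same summability condition.

Under this condition, the scaling that motivates the method is eventually switched off. It is natural to ask whether this is necessary. A counterexample made of freely chosen metrics would not answer the question, because here the metric is a prescribed function of the iterate and the objective has a prescribed form. We answer it for the actual metric and the *regular* problems of Assumption 1 below, with prescribed parameters $\beta_k\in[0,1]$.

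- **No fixed amount of scaling is safe.** Let $\inf_k\gamma_k>1$ and $\beta_k\to1$, and let the initial steplength be at most one. Then the method with exact steps fails on an open set of regular problems and starting points, in every dimension $n\ge6$ (Theorem 4.1). This includes (1.2).
- **Any decay to one is enough.** If $\gamma_k\to1$ and the proximal errors vanish, the method converges on every regular problem. With exact steps it converges linearly (Theorem 3.1). Thus, in the setting of the first item, the sharp condition in (1.3) is $t_2>0$.
- **The cost of a large $t_1$ is determined.** In the same setting, with exact steps and fixed $t_2>0$, accuracy $\varepsilon$ is reached and kept after $\mathcal O(t_1^{1/t_2}+\log(1/\varepsilon))$ iterations. On one fixed problem, more than $t_1^{1/t_2}$ iterations are needed for all large $t_1$ and small $\varepsilon$ (Corollary 5.2).

To our knowledge, no example of persistent oscillation was known for (1.2) or for its clipped version. The failure is not caused by a pixel being wrongly locked at zero. It also differs from the cycles of the heavy-ball method [8, 11], which occur in a constant metric. Here the dependence of the metric on the iterate makes the force nonconservative, so that two resonant pixels can feed each other's oscillation. This mechanism and its saturation by a nonlinear frequency shift are known in wave theory as explosive resonance [7], and we analyze it by classical averaging [16]. The new step is to realize it within a Poisson likelihood and to reach it from rest, despite the strong damping of the first iterations.

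Section 2 states the problem. Section 3 recalls the algorithm and proves the convergence result. The counterexample is built in Section 4, and its consequences are drawn in Section 5. Section 6 lists the remaining questions.

## 2. Problem formulation and preliminaries.

### 2.1. Notations.

Products, quotients and positive parts $[\,\cdot\,]_+$ of vectors are componentwise. The vector of all ones is $e$, the nonnegative orthant is $Y$, and its indicator function is $\iota_Y$. We write $\|x\|_D^2=\langle Dx,x\rangle$ and denote the imaginary unit by $\mathrm i$. For $t>-1$, set

$$\varphi(t)=\frac{t}{1+t},\qquad \psi(t)=t-\log(1+t).$$

Note that $\psi(t)\le t^2$ for $|t|\le1/2$.

### 2.2. Problem formulation.

Let $H\in\mathbb R^{n\times n}$ be nonnegative, with $He>0$ and $s:=H^Te>0$. Let $z\ge0$, $b>0$ and $\rho\ge0$. We minimize $F=f+g$, where

$$f(x)=\sum_{j=1}^n\Big(z_j\log\frac{z_j}{(Hx)_j+b}+(Hx)_j+b-z_j\Big),\qquad g=\rho\,TV+\iota_Y .$$

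The function $F$ is coercive, and we denote its minimum by $F^*$. The functional $TV$ is built from forward differences on a rectangular grid. Each pixel enters at most four differences, so

$$\|p\|_\infty\le4\qquad\text{for all }p\in\partial TV(x).\tag{2.1}$$

The gradient $\nabla f(y)=s-H^T(z/(Hy+b))$ is bounded on $Y$. Moreover, for $y,\,y+d\in Y$,

$$f(y+d)-f(y)-\langle\nabla f(y),d\rangle=\sum_jz_j\psi(\tau_j),\qquad \tau_j=\frac{(Hd)_j}{(Hy)_j+b}.\tag{2.2}$$

**Assumption 1.** *The problem is regular: $H$ is injective, $z>0$ and $4\rho<\min_is_i$.*

In this case $f$ is strongly convex on bounded convex subsets of $Y$, and $F$ has a unique minimizer $x^*$. When $s=e$, the last condition reads $\rho<1/4$. The experiments in [5] use $\rho\le0.09$.

## 3. Algorithm and convergence analysis.

### 3.1. The algorithm.

Given thresholds $\gamma_k\in[1,\infty]$, let

$$c_k(t)=\max\{1/\gamma_k,\min\{\gamma_k,t\}\}.$$

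For $t\ge0$, this number lies between $1$ and $t$. The following scheme is [5, Algorithm 1] with the metric [5, (5.4)].

---

**Algorithm 1.** Choose $\alpha_{-1}>0$, $\delta\in(0,1)$, $x^{(-1)}=x^{(0)}\in Y$, and sequences $\beta_k\in[0,1]$, $\epsilon_k\ge0$. For $k=0,1,\dots$

STEP 1. Set $y=y^{(k)}=[x^{(k)}+\beta_k(x^{(k)}-x^{(k-1)})]_+$, $D_k^{-1}=\operatorname{diag}(c_k(y_i/s_i))$ and $\alpha=\alpha_{k-1}$.

STEP 2. Find $x^+$ with $\mathcal P(x^+)\le\min\mathcal P+\epsilon_k$, where
$$\mathcal P(x)=f(y)+\langle\nabla f(y),x-y\rangle+g(x)+\frac1{2\alpha}\|x-y\|_{D_k}^2 .$$

STEP 3. If $F(x^+)>\mathcal P(x^+)$, replace $\alpha$ by $\delta\alpha$ and return to Step 2.

STEP 4. Set $x^{(k+1)}=x^+$ and $\alpha_k=\alpha$.

---

If $\gamma_k=\infty$ and $y_i=0$, the $i$-th component is held at zero and omitted from the norm. Since $D_k$ is diagonal, the minimizer $\hat x$ of $\mathcal P$ satisfies

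$$\hat x=\big[y-\alpha D_k^{-1}(\nabla f(y)+\rho p)\big]_+\qquad\text{for some }p\in\partial TV(\hat x).\tag{3.1}$$

Strong convexity of $\mathcal P$ gives

$$\|x^+-\hat x\|_{D_k}^2\le2\alpha\epsilon_k.\tag{3.2}$$

For $\gamma_k=\infty$, $\alpha=1$ and $\rho=0$, formula (3.1) is the RL step in (1.2).

### 3.2. Some uniform estimates.

In the rest of this section, constants may depend on the problem and on $x^{(0)}$, $\alpha_{-1}$, $\delta$ and $\{\epsilon_k\}$. They never depend on $\{\beta_k\}$ or $\{\gamma_k\}$.

**Lemma 3.1.** *If $\{\epsilon_k\}$ is bounded, there is a constant $\underline\alpha>0$ such that $\alpha_k\ge\underline\alpha$ for all $k$.*

*Proof.* Put $\Gamma=\sup_Y\|\nabla f\|_\infty+4\rho$ and $\bar c_i=\max\{1,y_i/s_i\}$. By (2.1), (3.1) and (3.2), every trial step $d=x^+-y$ satisfies

$$|d_i|\le\bar c_i\big(\alpha\Gamma+\sqrt{2\alpha\epsilon_k}\big).\tag{3.3}$$

Let $C_H=\max_{i,j}\max\{H_{ji}/b,\,1/s_i\}$. Then $H_{ji}\bar c_i\le C_H((Hy)_j+b)$, so $|\tau_j|\le C_H\sum_i|d_i|/\bar c_i$. By (3.3), $|\tau_j|\le1/2$ once $\alpha$ is below a positive constant. In that case,

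$$\sum_jz_j\psi(\tau_j)\le nC_H^2\|z\|_1\sum_i\frac{d_i^2}{\bar c_i^2}\le nC_H^2\|z\|_1\|d\|_{D_k}^2 .$$

By (2.2), Step 3 therefore accepts every $\alpha$ below a constant $\hat\alpha>0$. Take $\underline\alpha=\min\{\alpha_{-1},\delta\hat\alpha\}$. □

**Lemma 3.2.** *Let Assumption 1 hold and let $\epsilon_k\to0$. Then $\|x^{(k)}\|$ and $\|y^{(k)}\|$ are bounded by a constant.*

*Proof.* Fix a component $i$. We have $\partial_if(y)\ge s_i-\|z\|_1/y_i$ and $s_i>4\rho$. By (3.1) and Lemma 3.1, there are constants $L_0\ge s_i$ and $\vartheta>0$ such that

$$y_i\ge L_0\quad\Longrightarrow\quad y_i-\hat x_i\ge2\vartheta\,c_k(y_i/s_i).$$

The case $\hat x_i=0$ is covered because $y_i\ge s_i\,c_k(y_i/s_i)$. For such $y_i$ we also have $c_k(y_i/s_i)\ge1$. Hence (3.2) and (3.3) give constants $k_1,L_1$ such that, for $k\ge k_1$,

$$x_i^{(k+1)}\le y_i^{(k)}-\vartheta\quad\text{if }y_i^{(k)}\ge L_0,\qquad x_i^{(k+1)}\le L_1\quad\text{otherwise}.$$

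Set $\nu_k=[x_i^{(k)}-x_i^{(k-1)}]_+$ and $W_k=x_i^{(k)}+\nu_k^2/(2\vartheta)$. In the first case $x_i^{(k+1)}-x_i^{(k)}\le\nu_k-\vartheta$, which implies $W_{k+1}\le W_k$. In the second case $W_{k+1}\le L_1+L_1^2/(2\vartheta)$. The first $k_1$ iterates are bounded by a constant because of (3.3). Thus $\{x^{(k)}\}$ is bounded, and $0\le y^{(k)}\le2x^{(k)}$. □

### 3.3. A convergence rate result.

In a constant metric, FISTA converges linearly on strongly convex problems without knowing the modulus [1, 12]. We show that this contraction can absorb small changes of metric at every iteration, summable or not.

**Theorem 3.1.** *Let Assumption 1 hold and let $\epsilon_k\to0$. There are $\bar\gamma>1$, $q\in(0,1)$ and $C>0$, independent of $\{\beta_k\}$ and $\{\gamma_k\}$, with the following property. If $\gamma_k\le\bar\gamma$ for all $k\ge k_0$, then*

$$F(x^{(k)})-F^*+\|x^{(k)}-x^*\|^2\le C\Big(q^{k-k_0}+\sum_{j=k_0}^{k-1}q^{k-1-j}\epsilon_j\Big),\qquad k\ge k_0.\tag{3.4}$$

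*Proof.* Take a box $\Omega\subset Y$ that contains $x^*$ and all $x^{(k)},y^{(k)}$. Let $\mu\in(0,1/\underline\alpha]$ be a modulus of strong convexity of $f$ on $\Omega$. Choose $\bar\gamma>1$ so that

$$q_0:=\bar\gamma^2(\bar\gamma-\underline\alpha\mu)<1.$$

Let $k\ge k_0$ and $w\in\Omega$. Step 3 and the strong convexity of $\mathcal P$ and $f$ give

$$F(x^{(k+1)})\le F(w)+\frac{\|w-y^{(k)}\|^2_{D_k}-\|w-\hat x\|_{D_k}^2}{2\alpha_k}-\frac\mu2\|w-y^{(k)}\|^2+\epsilon_k .$$

By Young's inequality and (3.2),

$$\|w-\hat x\|_{D_k}^2\ge\bar\gamma^{-1}\|w-x^{(k+1)}\|^2_{D_k}-\frac{2\alpha_k\epsilon_k}{\bar\gamma-1}.$$

The eigenvalues of $D_k$ lie in $[1/\bar\gamma,\bar\gamma]$. With $a_k=2\bar\gamma^2\alpha_k$, we obtain

$$a_k\big(F(x^{(k+1)})-F(w)\big)+\|w-x^{(k+1)}\|^2\le q_0\|w-y^{(k)}\|^2+C_1\epsilon_k.\tag{3.5}$$

Write $v_k=F(x^{(k)})-F^*$ and $\Delta_k=\|x^{(k)}-x^{(k-1)}\|$. Take $w=x^{(k)}+\theta(x^*-x^{(k)})$ with $\theta\in(0,1)$. Then

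$$F(w)-F^*\le(1-\theta)v_k,\qquad\|w-x^{(k)}\|^2\le2\theta^2v_k/\mu,\qquad\|y^{(k)}-x^{(k)}\|\le\Delta_k .$$

Fix $\nu>1$ with $q_0\nu^2<1$. Applying Young's inequality to both norms in (3.5) gives

$$a_kv_{k+1}+\nu^{-1}\Delta_{k+1}^2\le(1-\theta+C_2\theta^2)\,a_kv_k+q_0\nu\Delta_k^2+C_1\epsilon_k,$$

where $C_2$ does not depend on $\theta$. Choose $\theta$ so that $q=\max\{1-\theta+C_2\theta^2,\ q_0\nu^2\}<1$.

Since $a_k\le a_{k-1}$, the quantity $E_k=a_{k-1}v_k+\nu^{-1}\Delta_k^2$ satisfies $E_{k+1}\le qE_k+C_1\epsilon_k$. Lemma 3.2 bounds $E_{k_0}$ by a constant. Together with Lemma 3.1 and $\|x^{(k)}-x^*\|^2\le2v_k/\mu$, this proves (3.4). □

**Remark 3.1.** If $\gamma_k\to1$ and $\epsilon_k=\mathcal O(k^{-p})$ with $p>0$, then (3.4) gives $F(x^{(k)})-F^*=\mathcal O(k^{-p})$. On regular problems, the rate $o(1/k^2)$ therefore holds for all $t_2>0$ and $p>2$.

## 4. A nonconvergence result.

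The number $\bar\gamma$ in Theorem 3.1 depends on the problem. We now show that no $\bar\gamma>1$ works for all problems. We first find a trapping region for a differential equation and transfer it to a recursion in two pixels. We then add pixels which hold these two at rest until $\beta_k$ is close to one.

### 4.1. A trapping region for two resonant modes.

For $Z=(A,B)\in\mathbb C^2$ and $\kappa>0$, consider

$$\dot A=-\tfrac12A-\mathrm i\kappa\bar AB,\qquad \dot B=-2B+\mathrm i\kappa\,(A^2-6|B|^2B).\tag{4.1}$$

Let $\mathcal R_tZ=(e^{\mathrm it}A,e^{2\mathrm it}B)$. We call a set or function *symmetric* if it is invariant under every $\mathcal R_t$.

**Lemma 4.1.** *There exist $\kappa,v>0$, a compact symmetric set $\mathcal B$, and a symmetric function $V$, smooth near $\mathcal B$, such that, with $\mathcal C=\{Z\in\mathcal B:V(Z)\le v\}$:*

*(i) $(2,1)\in\operatorname{int}\mathcal C$ and $\mathcal C\subset\operatorname{int}\mathcal B$;*

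*(ii) the derivative of $V$ along (4.1) is negative on $\{Z\in\mathcal B:V(Z)\ge v/2\}$;*

*(iii) on $\mathcal B$ we have $|A|>1$ and $\frac13<\max\{\sqrt2\,|\operatorname{Re}A|,|\operatorname{Re}B|\}<3$.*

*Proof.* For $A\ne0$, put $S_1=|A|^2$, $S_2=|B|^2$, $W=B\bar A/A$ and $X=\operatorname{Re}W$. We use the symmetric coordinates

$$w=(w_1,w_2,w_3)=(X-1,\ \operatorname{Im}W,\ S_1-S_2-3).$$

Thus $S_2=(1+w_1)^2+w_2^2$ and $S_1=S_2+3+w_3$. The set $\{w=0\}$ is the circle $\{\mathcal R_t(2,1):t\in\mathbb R\}$.

The terms of (4.1) that contain $\kappa$ contribute $2\kappa S_1w_2$ to both $\dot S_1$ and $\dot S_2$. They contribute $6\kappa S_1S_2w_2$ to the derivative of $S_1X=\operatorname{Re}(\bar A^2B)$. They therefore conserve $w_3$ and

$$V_0=\tfrac32S_2^2-S_1X+\tfrac52+w_3+\tfrac14w_3^2=6w_1^2-w_1w_3+\tfrac14w_3^2+2w_2^2+\mathcal O(\|w\|^3).$$

The quadratic form on the right is positive definite. The linear terms of (4.1) give

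$$\begin{aligned}\dot V_0&=-12S_2^2+3S_1X+(1+\tfrac12w_3)(4S_2-S_1)\\&=-24w_1+2w_3-60w_1^2-18w_2^2+6w_1w_3-\tfrac12w_3^2+\mathcal O(\|w\|^3).\end{aligned}$$

Also $\dot W=-2W+\mathrm i\kappa(S_1-6S_2W+2XW)$, so

$$\dot w_2=-2w_2+\kappa\big(w_3-12w_1-15w_1^2-5w_2^2+\mathcal O(\|w\|^3)\big).$$

For $V=V_0-2w_2/\kappa$, it follows that

$$\dot V=-12w_1^2-8w_2^2-\tfrac12(w_3-6w_1)^2+\mathcal O(\|w\|^3)+4w_2/\kappa .$$

None of the remainders depends on $\kappa$. Hence there are $d,c,c'>0$, independent of $\kappa$, such that $\mathcal B=\{\|w\|\le d\}$ is compact and, on $\mathcal B$,

$$c\|w\|^2\le V_0\le c'\|w\|^2,\qquad\dot V\le-c\|w\|^2+4d/\kappa.$$

On the circle $\{w=0\}$ we have $|A|=2$ and $\frac12\le\max\{2\sqrt2|\cos t|,|\cos2t|\}\le2\sqrt2$. After decreasing $d$ if necessary, (iii) holds.

Set $v=cd^2/2$ and take $\kappa$ large. Then $V>v$ where $\|w\|=d$, while $V(2,1)=0$. This proves (i). If $V\ge v/2$, then $V_0\ge v/4$, so $\dot V\le-cv/(4c')+4d/\kappa<0$. This proves (ii). □

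The objects given by Lemma 4.1 are fixed from now on.

### 4.2. A recursion in two pixels.

Let $r\in(0,1/9]$, and let $h=2\pi/J$ with $J$ a positive integer. Define

$$\lambda_3=\frac{36\kappa h}{r},\qquad\lambda_4=\frac{256\kappa h}{r^2},\qquad\lambda_1=1-\frac{\lambda_3}3,\qquad\lambda_2=4-\frac{\lambda_3}3-\frac{\lambda_4}2 .$$

For $u\in\mathbb R^2$ with $\|u\|_\infty<1$, set

$$\begin{aligned}G_1^\circ(u)&=\lambda_1\varphi(u_1)+\lambda_3\varphi\big(\tfrac{u_1+u_2}3\big),\\ G_2^\circ(u)&=\lambda_2\varphi(u_2)+\lambda_3\varphi\big(\tfrac{u_1+u_2}3\big)+\lambda_4\varphi\big(\tfrac{u_2}2\big),\\ T_j(u)&=u_j-h^2(1+u_j)G^\circ_j(u),\qquad j=1,2.\end{aligned}$$

The map $T$ will be the scaled gradient step for two pixels with values $1+u_1$ and $1+u_2$. Let $u^\circ=-r(2\sqrt2,1)$.

**Proposition 4.1.** *Let $r$ be sufficiently small, and then let $h$ be sufficiently small. Let $K\le K'\le\infty$. Suppose that $u^{(K-1)}$ and $u^{(K)}$ lie within $h^2$ of $u^\circ$, and that*

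$$\|u^{(k+1)}-T(2u^{(k)}-u^{(k-1)})\|_\infty\le h^4,\qquad K\le k<K'.\tag{4.2}$$

*Then, for all integers $k\in[K,K']$ and all $\beta\in[0,1]$,*

$$r/3\le\|u^{(k)}+\beta(u^{(k)}-u^{(k-1)})\|_\infty\le3r.\tag{4.3}$$

*If $K'=\infty$, each of the inequalities $u_1^{(k)}\ge r$ and $u_1^{(k)}\le-r$ holds infinitely often.*

*Proof.* Since $(1+t)\varphi(t)=t$, we can write

$$T_j(u)=(1-j^2h^2)u_j-h^3P_j(u),$$

where $P$ is smooth and independent of $h$. Taylor expansion gives

$$\begin{aligned}P_1(u)&=\frac{4\kappa}r\big(3u_2+2u_1^2+u_1u_2-u_2^2+\mathcal O(\|u\|^3)\big),\\P_2(u)&=\frac{4\kappa}r\big(3u_1+2u_2^2+u_1u_2-u_1^2+\mathcal O(\|u\|^3)\big)+\frac{32\kappa}{r^2}\big(2u_2^2-u_2^3+\mathcal O(u_2^4)\big).\end{aligned}$$

Put $U(Z)=-r(\sqrt2\operatorname{Re}A,\operatorname{Re}B)$, and define

$$\Phi(Z)=\Big(-\frac A2-\frac{\mathrm iP_1(U(Z))}{\sqrt2\,r},\ -2B-\frac{\mathrm iP_2(U(Z))}{2r}\Big),\qquad\bar\Phi(Z)=\frac1{2\pi}\int_0^{2\pi}\mathcal R_{-t}\Phi(\mathcal R_tZ)\,dt .$$

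*The averaged field.* Let $u=U(\mathcal R_tZ)$. Among the displayed monomials of $P_1$, only $u_1u_2$ contains $e^{\mathrm it}$, with coefficient $\sqrt2r^2\bar AB/4$. Among those of $P_2$, only $u_1^2$ and $u_2^3$ contain $e^{2\mathrm it}$, with coefficients $r^2A^2/2$ and $-3r^3|B|^2B/8$.

Consequently, $\bar\Phi$ equals the vector field (4.1) up to $\mathcal O(r)$, uniformly on $\mathcal B$. By Lemma 4.1(ii) and compactness, for small $r$ there is $c_0>0$ such that

$$V'(Z)\bar\Phi(Z)\le-c_0\qquad\text{if }Z\in\mathcal B\text{ and }V(Z)\ge v/2.\tag{4.4}$$

Fix such an $r$. Constants in the rest of the proof may depend on it.

*One step.* Let $\vartheta_j=\arcsin(jh)$, and define

$$\zeta_j^{(k)}=u_j^{(k)}-\mathrm i\,\frac{u_j^{(k)}-u_j^{(k-1)}}{\tan\vartheta_j},\qquad Z_k=-\frac1r\Big(\frac{\zeta_1^{(k)}}{\sqrt2},\ \zeta_2^{(k)}\Big).$$

Then $u^{(k)}=U(Z_k)$, and $u^{(k)}-u^{(k-1)}=\mathcal O(h)$ whenever $Z_k\in\mathcal B$. The linear recursion $u_j^{(k+1)}=(1-j^2h^2)(2u_j^{(k)}-u_j^{(k-1)})$ multiplies $\zeta_j$ exactly by

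$$e^{\mathrm i\vartheta_j}\cos\vartheta_j=e^{\mathrm ijh}-\tfrac12j^2h^2+\mathcal O(h^3).$$

The remaining term $-h^3P_j+\mathcal O(h^4)$ in $u_j^{(k+1)}$ adds $\mathrm ih^2P_j/j+\mathcal O(h^3)$ to $\zeta_j^{(k+1)}$. Thus (4.2) implies

$$Z_{k+1}=\mathcal R_hZ_k+h^2\Phi(Z_k)+\mathcal O(h^3)\qquad\text{if }Z_k\in\mathcal B.\tag{4.5}$$

*One period.* Suppose that $Z_k\in\mathcal C$. The symmetric set $\mathcal C$ has positive distance from the complement of $\mathcal B$. For small $h$, induction in (4.5) therefore gives

$$Z_{k+l}=\mathcal R_{lh}Z_k+\mathcal O(h)\in\mathcal B,\qquad0\le l\le\min\{J,K'-k\}.\tag{4.6}$$

If $k+J\le K'$, we sum the increments of $\mathcal R_{-lh}Z_{k+l}$ and use $\mathcal R_{Jh}=\mathrm{Id}$ to get

$$Z_{k+J}=Z_k+h^2\sum_{l=0}^{J-1}\mathcal R_{-lh}\Phi(\mathcal R_{lh}Z_k)+\mathcal O(h^2)=Z_k+2\pi h\,\bar\Phi(Z_k)+\mathcal O(h^2).$$

If $V(Z_k)\ge v/2$, then (4.4) gives $V(Z_{k+J})<V(Z_k)$. Otherwise $V(Z_{k+J})\le v/2+\mathcal O(h)\le v$. In both cases $Z_{k+J}\in\mathcal C$.

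Since $Z_K=(2,1)+\mathcal O(h)\in\mathcal C$, all $Z_k$ lie in $\mathcal B$. The strict inequalities in Lemma 4.1(iii) now give (4.3). The last assertion follows from (4.6) and $|A|>1$. □

### 4.3. A delay lemma.

Proposition 4.1 can be applied only when $\beta_k$ is close to one. The next lemma describes a pixel that stays positive for a long time and is then set to zero by the projection.

**Lemma 4.2.** *Let $\alpha\in(0,1]$, $\beta_k\to1$ and $K_0\in\mathbb N$. There are $\sigma\in(0,1)$ and $K\ge K_0$ such that the recursion*

$$\chi_{-1}=\chi_0=1,\qquad\hat\chi_k=\chi_k+\beta_k(\chi_k-\chi_{k-1}),\qquad\chi_{k+1}=[\hat\chi_k-\alpha\sigma c_k(\hat\chi_k)]_+$$

*satisfies $0<\hat\chi_k\le1$ for $0\le k<K$, and $\hat\chi_K<0$.*

*Proof.* Let $K$ be the first index with $\hat\chi_K\le0$. For $k<K$, induction gives $\chi_{k+1}\le(1-\alpha\sigma)\hat\chi_k$ and $\hat\chi_k\le\chi_k\le1$. In particular, $c_k(\hat\chi_k)=\max\{\hat\chi_k,1/\gamma_k\}$.

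Suppose that $K=\infty$, and put $\nu_k=\chi_k/\chi_{k-1}>0$. For large $k$, the arithmetic–geometric mean inequality gives

$$\nu_{k+1}\le(1-\alpha\sigma)\Big(1+\beta_k-\frac{\beta_k}{\nu_k}\Big)\le(1-\alpha\sigma)\frac{(1+\beta_k)^2}{4\beta_k}\,\nu_k .$$

Hence $\nu_k\to0$. But $\hat\chi_k>0$ requires $\nu_k>\beta_k/(1+\beta_k)$, which tends to $1/2$. So $K$ is finite.

By continuity, $K\to\infty$ as $\sigma\to0$. For small $\sigma$ we thus have $K\ge K_0$ and $\beta_K>0$. If $\chi_K=0$, then $\hat\chi_K=-\beta_K\chi_{K-1}<0$. Otherwise no positive part has been active, and $\hat\chi_K$ is one of at most $2^K$ polynomials in $\sigma$, each equal to $1$ at $\sigma=0$. It suffices to choose $\sigma$ outside the countable set of roots of these polynomials, taken over all $K$. □

### 4.4. The counterexample.

**Theorem 4.1.** *Let $\gamma>1$, $\alpha_{-1}=\alpha\in(0,1]$ and $n\ge6$. Fix sequences $\gamma_k\in[\gamma,\infty]$ and $\beta_k\in[0,1]$ with $\beta_k\to1$, and let $\epsilon_k\equiv0$. There are $\rho_0>0$ and a nonempty open set of quadruples $(H,z,b,x^{(0)})$ with positive entries such that, for every $\rho\in[0,\rho_0]$, the problem is regular and Algorithm 1 has the following properties:*

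*(i) the steplength is never reduced;*

*(ii) $\{x^{(k)}\}$ is bounded and does not converge;*

*(iii) $\liminf_{k\to\infty}F(x^{(k)})>F^*$.*

*Proof.* **Step 1: normalization.** For a positive matrix $M$ with column sums $m_i$, put $H_{ji}=M_{ji}/\sqrt{m_i}$. This is a homeomorphism of the set of positive matrices, and $s_i=\sqrt{m_i}$. In the variables $\xi=x/s$ and $\eta=y/s$, formula (3.1) becomes

$$\xi_i^+=\Big[\eta_i-\alpha c_k(\eta_i)\Big(G_i(\eta)+\frac{\rho p_i}{s_i}\Big)\Big]_+,\tag{4.7}$$

where

$$G_i(\eta)=\frac1{m_i}\sum_jM_{ji}R_j,\qquad R_j=1-\frac{z_j}{(M\eta)_j+b}.$$

With $d=\xi^+-\eta$, identity (2.2) shows that the step is accepted if and only if

$$\sum_jz_j\psi(\tau_j)\le\frac1{2\alpha}\sum_{i:\,d_i\ne0}\frac{m_id_i^2}{c_k(\eta_i)},\qquad\tau_j=\frac{(Md)_j}{(M\eta)_j+b}.\tag{4.8}$$

**Step 2: the data.** We choose $r$, $h$, $\sigma$ and $N$, in this order.

Take $r$ as in Proposition 4.1, with $[1-3r,1+3r]\subset(1/\gamma,\gamma)$. Put $\theta=h^2/\alpha$ and $\ell_i=-G_i^\circ(u^\circ)$ for $i=1,2$. Take $h\le1/10$ so small that Proposition 4.1 applies and:

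- $0<\ell_i<\lambda_i$ for $i=1,2$, and $\lambda_1+\lambda_2+3\lambda_3+2\lambda_4\le6$;
- $\theta<1/12$, and $T$ is $2$-Lipschitz in the maximum norm on $\{\|u\|_\infty\le3r\}$;
- $r/5\le\|G^\circ(u)\|_\infty\le3$ whenever $r/3\le\|u\|_\infty\le3r$.

This is possible because $G^\circ(u)\to(\varphi(u_1),4\varphi(u_2))$ as $h\to0$, uniformly on $\{\|u\|_\infty\le3r\}$ together with its derivatives. Next, take $\sigma$ and $K$ from Lemma 4.2, with $1-\beta_k\le h^4/4$ for all $k\ge K$. Let $\omega=\frac12\min_{k<K}\hat\chi_k$.

For a large number $N$, consider

$$\begin{pmatrix}\theta(\lambda_1-\ell_1)&0&0&0\\0&\theta(\lambda_2-\ell_2)&0&0\\\theta\lambda_3&\theta\lambda_3&\theta\lambda_3&0\\0&\theta\lambda_4&\theta\lambda_4&0\\2\theta\ell_1&2\theta\ell_2&N&N^2\\ \ast&\ast&N^7&(\sigma^{-1}-1)N^2\end{pmatrix}\qquad\text{with data}\qquad\begin{pmatrix}\theta\lambda_1\\\theta\lambda_2\\3\theta\lambda_3\\2\theta\lambda_4\\N/2\\N^7\end{pmatrix}.$$

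The entries $\ast$ are the positive numbers that make the first two column sums equal to one. Repeat the last column until there are $n$ columns. Then append $n-6$ rows $(0,0,1,0,\dots,0)$, each with datum $1$. Call the result $(M^\circ,z^\circ)$, and let

$$\xi^\circ=(1+u_1^\circ,\ 1+u_2^\circ,\ 1,\dots,1).$$

Pixels 1 and 2 will oscillate, pixel 3 will stay almost constant, and the others provide the delay.

We consider all $(M,z,b,\xi^{(0)})$ with $M$ invertible whose entries exceed those of $(M^\circ,z^\circ,0,\xi^\circ)$ by amounts in $(0,N^{-5})$. This is a nonempty open set. Put $\rho_0=N^{-5}$. Since $s_i\ge1$, all these problems are regular for large $N$. The $\mathcal O$-estimates below refer to $N\to\infty$. They are uniform in these data, in $\rho\le\rho_0$ and in $k$.

**Step 3: one iteration.** For a vector $\eta$, write $u=(\eta_1-1,\eta_2-1)$. Suppose that

$$r/3\le\|u\|_\infty\le3r,\qquad|\eta_3-1|\le N^{-4}.$$

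We call $\eta$ *early* if, in addition, $\eta_i\in[\omega,2]$ for all $i\ge4$. We call it *late* if instead $\eta_i=0$ for all $i\ge4$.

In both cases $c_k(\eta_i)=\eta_i$ for $i\le3$, all intensities $(M\eta)_j+b$ are bounded away from zero, and

$$R_6=1-\frac1{\eta_3}+\mathcal O(N^{-5}),\qquad R_5=\begin{cases}1+\mathcal O(N^{-1})&\text{if }\eta\text{ is early},\\ \frac12+\mathcal O(N^{-1})&\text{if }\eta\text{ is late}.\end{cases}$$

Reading off the columns of $M^\circ$, we find

$$\begin{aligned}G_i(\eta)&=\theta\big(G_i^\circ(u)+(2R_5-1)\ell_i\big)+\mathcal O(N^{-1}),&&i=1,2,\\G_3(\eta)&=1-1/\eta_3+\mathcal O(N^{-5}),\\G_i(\eta)&=\sigma R_5+\mathcal O(N^{-1}),&&i\ge4.\end{aligned}\tag{4.9}$$

The term $\rho p_i/s_i$ in (4.7) is $\mathcal O(N^{-5})$. Hence $d_3=\mathcal O(N^{-4})$ and $d_*:=\max\{|d_1|,|d_2|\}\le9h^2$.

We now verify (4.8). For $j\le4$ we have $|\tau_j|\le\frac32d_*+\mathcal O(N^{-1})\le\frac12$. For $j\ge6$ we have $\tau_j=\mathcal O(N^{-4})$. Therefore

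$$\sum_{j\ne5}z_j\psi(\tau_j)\le14\,\theta d_*^2+\mathcal O(N^{-1}).$$

If $\eta$ is early, then $1+\tau_5$ is bounded above by a constant and below by a positive multiple of $1/N$. So the left side of (4.8) is $\mathcal O(N\log N)$. Since $|d_4|$ is bounded away from zero, the right side is at least a positive multiple of $N^2$.

If $\eta$ is late, then (4.7) and (4.9) give $\xi_i^+=0$ for $i\ge4$. Thus $\tau_5=\mathcal O(N^{-1})$, and the left side of (4.8) is at most $14h^2d_*^2/\alpha+\mathcal O(N^{-1})$. The right side is at least $3d_*^2/(8\alpha)$. Here $14h^2<3/8$ and $d_*\ge h^2r/8$.

For large $N$, the steplength $\alpha$ is therefore accepted at every early or late point.

**Step 4: the whole trajectory.** We show by induction that $\eta^{(k)}$ is early for $k<K$ and late for $k\ge K$.

First consider $e_k=\xi_3^{(k)}-1$. As long as the claim holds, (4.7) and (4.9) give

$$e_{k+1}=(1-\alpha)\big(e_k+\beta_k(e_k-e_{k-1})\big)+\mathcal O(N^{-5}).$$

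Let $Q_k=\big(\alpha e_k^2+(1-\alpha)(e_k-e_{k-1})^2\big)^{1/2}$. Without the error term, we would have

$$Q_{k+1}^2=\alpha(1-\alpha)e_k^2+(1-\alpha)^2\beta_k^2(e_k-e_{k-1})^2\le(1-\alpha)Q_k^2 .$$

So $Q_{k+1}\le\sqrt{1-\alpha}\,Q_k+\mathcal O(N^{-5})$, and $e_{k+1}=\mathcal O(N^{-5})$ uniformly in $k$. For large $N$, the condition $|\eta_3-1|\le N^{-4}$ thus propagates.

For the other components, consider the finitely many indices $k\le K$. By (4.7), (4.9) and $G_i^\circ(u^\circ)+\ell_i=0$, induction gives

$$\xi^{(k)}=(1+u_1^\circ,\ 1+u_2^\circ,\ 1,\ \chi_k,\dots,\chi_k)+\mathcal O(N^{-1}).$$

Hence $\eta^{(k)}$ is early for $k<K$. Since $\hat\chi_K<0$, the point $\eta^{(K)}$ is late. Put $u^{(k)}=(\xi_1^{(k)}-1,\xi_2^{(k)}-1)$. For large $N$, both $u^{(K-1)}$ and $u^{(K)}$ lie within $h^2$ of $u^\circ$.

Now suppose that $\eta^{(K)},\dots,\eta^{(k)}$ are late. For $i\ge4$ we have $\xi_i^{(k+1)}=0$, and so $\eta_i^{(k+1)}=0$. For $K\le l\le k$, (4.9) gives

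$$u^{(l+1)}=T\big(u^{(l)}+\beta_l(u^{(l)}-u^{(l-1)})\big)+\mathcal O(N^{-1}).$$

Inductively, (4.3) holds at these indices, so replacing $\beta_l$ by $1$ changes the right side by at most $2(1-\beta_l)\cdot6r\le h^4/3$. For large $N$, (4.2) therefore holds with $K'=k+1$. Proposition 4.1 gives (4.3) at $k+1$, so $\eta^{(k+1)}$ is late. This completes the induction.

**Step 5: conclusion.** Step 3 now gives (i), and Proposition 4.1 with $K'=\infty$ gives (ii).

Taking $\beta=0$ in (4.3) shows that $\xi^{(k)}$ is itself late for $k>K$. At a late point the first two components are positive, and (4.9) gives

$$\max_{i=1,2}|G_i|\ge\theta r/5-\mathcal O(N^{-1})>4\rho .$$

Since $\partial_if=s_iG_i$ and $s_i\ge1$, inequality (2.1) shows that no late point is a minimizer. The late points form a compact set on which $F$ is continuous. Hence there is $\varepsilon_0>0$ such that

$$F(x^{(k)})-F^*\ge\varepsilon_0\qquad\text{for all }k>K.\tag{4.10}$$

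This proves (iii). □

**Remark 4.1.** Multiplying $(M,z,b)$ by $t>0$ and $\rho$ by $\sqrt t$ leaves (4.7) and the test (4.8) unchanged. The open set contains rational data $z$, so the example can be realized with integer photon counts.

## 5. Applications: threshold selection and deconvolution.

### 5.1. Threshold selection.

In this subsection, $\alpha_{-1}\le1$ and the prescribed sequence $\beta_k\in[0,1]$ tends to one. An exact step is allowed under any tolerance $\epsilon_k$, so Theorems 3.1 and 4.1 give the following characterization.

**Corollary 5.1.** *Let $\{\gamma_k\}$ be nonincreasing and let $\epsilon_k\to0$. Every run of Algorithm 1 on every regular problem satisfies $F(x^{(k)})\to F^*$ if and only if $\gamma_k\to1$. For the rule (1.3) with $t_2\ge0$, this holds if and only if $t_2>0$.*

Large values of $t_1$ are recommended in [5] on experimental grounds. We can quantify their worst-case cost. Let $k(\varepsilon)$ be the first index from which $F(x^{(k)})-F^*\le\varepsilon$ holds permanently.

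**Corollary 5.2.** *Let $\epsilon_k\equiv0$, and let $\gamma_k$ be given by (1.3) with a fixed $t_2>0$.*

*(i) For every regular problem and starting point, there is $C$, independent of $t_1$, such that*
$$k(\varepsilon)\le C\big(1+t_1^{1/t_2}+\log(1/\varepsilon)\big)\qquad\text{for all }\varepsilon\in(0,1).$$

*(ii) There are a regular problem with six pixels, a starting point and $\varepsilon_0>0$ such that $k(\varepsilon)>t_1^{1/t_2}$ for all $\varepsilon<\varepsilon_0$ and all sufficiently large $t_1$.*

*Proof.* For (i), apply Theorem 3.1 with $k_0=\lceil(t_1/(\bar\gamma^2-1))^{1/t_2}\rceil$.

For (ii), take the example of Theorem 4.1 with $\gamma=\sqrt2$, infinite thresholds and $\rho=0$. Run Algorithm 1 on it with the thresholds (1.3). For large $t_1$, we have $\gamma_k\ge1/\omega\ge2$ for $k<K$, so clipping is inactive at the early points. As long as $k+1\le t_1^{1/t_2}$, we have $\gamma_k\ge\sqrt2$. At a late point, clipping then affects only the zero components, and these remain zero by (4.9). The two runs thus coincide up to the index $\lfloor t_1^{1/t_2}\rfloor$, and (4.10) applies. □

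### 5.2. Richardson–Lucy deconvolution.

With $\gamma_k\equiv\infty$, $\alpha=1$ and $\rho=0$, Theorem 4.1 shows that (1.2) fails on an open set of problems. The failure persists if $H$ is required to be a convolution.

**Corollary 5.3.** *Let $\beta_k\in[0,1]$ tend to one. There are a periodic convolution with a nonnegative kernel of unit sum, nonnegative data, a positive background and a strictly positive starting point for which the iterates (1.2) do not converge and $\liminf_kF(x^{(k)})>F^*$.*

*Proof.* Take $(M,z,b,\xi^{(0)})$ from the proof of Theorem 4.1, with $n=6$, $\alpha=1$, $\rho=0$ and infinite thresholds. List each row of $M$ and each entry of $z$ twice, so that $j=1,\dots,12$. Keep the original column sums $m_i$.

Work on $\mathbb Z/3^{18}\mathbb Z$, and label the powers $3^0,\dots,3^{17}$ as $a_1,\dots,a_{12},l_1,\dots,l_6$. Let the kernel equal $M_{ji}/(12m_i)$ at $a_j-l_i$, and zero elsewhere. Its sum is one. Let the data equal $z_j/2$ at $a_j$, and zero elsewhere. Let the background be $b/12$.

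A pixel $l$ contributes to the detector $a_j$ only if $l=a_j-a_{j'}+l_i$ for some $j'$ and $i$. By uniqueness of balanced ternary expansions, a pixel outside $\{l_1,\dots,l_6\}$ contributes to at most one of the detectors $a_j$. Call such pixels auxiliary.

Write $x_{l_i}=m_i\xi_i$, and start all auxiliary pixels from a small positive value. The intensity at $a_j$ is $((M\eta)_j+b_j)/12$, where $b_j$ is $b$ plus the contribution of the auxiliary pixels. If their initial value is small enough and is never exceeded, then $b_j<N^{-5}$.

The estimates (4.9) use only that the background of each row lies in $[0,N^{-5}]$. Hence (1.2) multiplies $\eta_i$ by $1-G_i$, with $G_i$ satisfying (4.9). The factor applied to an auxiliary pixel is zero or a single term of the form

$$\frac{M_{j'i}}{2m_i}\cdot\frac{z_j}{(M\eta)_j+b_j}.$$

Here $M_{j'i}\le m_i$. At early and late points, the second quotient is at most $1+\mathcal O(r)+\mathcal O(N^{-1})$ for every row, because $\ell_1,\ell_2=\mathcal O(r)$ when $h$ is small. We take $r$ small enough in the construction that the factor is at most $3/4$.

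By induction, the auxiliary pixels are then nonincreasing, and Steps 4 and 5 of the proof of Theorem 4.1 apply to the pixels $l_1,\dots,l_6$. □

## 6. Conclusions and future work.

On regular Poisson problems, with prescribed inertia tending to one and initial steplength at most one, nonincreasing thresholds for the split gradient metric must tend to one, and any speed of decay is enough. The summability required in [5] can therefore be dropped on this class, but the method cannot keep any fixed amount of scaling.

The counterexample uses a very large dynamic range and a specially chosen open set of starting points. We do not know whether the same failure occurs for Gaussian kernels or for the initialization $x^{(0)}=z$. Our negative results also do not cover inertial parameters computed from the iterates, such as those of Biggs and Andrews [3], or restart rules. Finally, the sharp condition on $\gamma_k$ for noninjective $H$ is not determined here.
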